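\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{Lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}
\title{\bf Positivity of q-Hermite polynomial chaos approximations of the likelihood function in Bayesian inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A truncated polynomial chaos expansion of a likelihood defines a posterior probability measure only if it is nonnegative. We show that this requirement forces the likelihood to be very regular. For the q-Gaussian prior, let $N_+(q)$ be the degree from which on all truncations are nonnegative. If $N_+(q)\le A(1-q)^{-3/2}$ as $q\to1$, then a bounded measurable likelihood is holomorphic in a strip of half-width $\pi^2/(2A)$, and this constant is sharp. For the Gaussian prior, one nonnegative truncation of degree $N$ forces a gap in the Fourier transform of the posterior between the frequencies $(2-\sqrt2)\sqrt N$ and $\sqrt{2N}$, and both ends are sharp. Hence, for every nonlinear forward map and almost all data, there are infinitely many $N$ such that all truncations of degree in $[N,5.8N]$ take negative values. For linear maps we find the exact noise threshold for positivity. Two examples are worked out.

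\noindent \textbf{Key words:} q-Gaussian prior; q-Hermite polynomials; Spectral likelihood approximation; Nonnegative partial sums; Gram-Charlier series

\noindent \textbf{MSC 2020}: 42C10, 41A27, 62F15, 33D45
\end{abstract}

\section{Introduction}
In a Bayesian inverse problem, a prior $\mu$ and a likelihood $f$ determine the posterior
\begin{align}\label{bayes}
\mu^y(dx)=\frac{f(x)\mu(dx)}{\int f\,d\mu}.
\end{align}
Each evaluation of $f$ requires a solution of the forward problem, so $f$ is often replaced by a surrogate. One may expand the forward map in polynomials; the limits of that approach are studied in \cite{lu}. Nagel and Sudret \cite{nagel} instead replace $f$ itself by $S_Nf$, its orthogonal projection in $L^2(\mu)$ onto the polynomials of degree at most $N$. The resulting measure has total mass one and the correct moments up to order $N$, but it may be a signed measure.

Deng and Yang \cite{deng} combine this method with the q-Gaussian prior \cite{bozejko}, whose orthogonal polynomials are the q-Hermite polynomials. This prior has compact support for $q<1$ and tends to the Gaussian as $q\to1$. On the basis of experiments, they argue that compact support suits the method. Their Kullback-Leibler estimate needs $S_Nf\ge0$, and in the proof of \cite[Theorem 5.2]{deng} this is assumed on the strength of mean-square convergence, which gives no pointwise control. We ask when it is true. What does positivity require of the forward model, and what happens to the advantage of compact support as $q\to1$?

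For the Gaussian prior the approximate posterior is a Gram-Charlier density. The coefficient regions in which such densities are nonnegative have been computed at low order in \cite{barton,draper}, and at higher fixed order by semidefinite programming in \cite{lin}. Mean-square truncation rates are well understood; see \cite{koehler} for their relation to entire functions and \cite{shim} for Gaussian density ratios. Positivity can be restored by changing the approximation, for example by squaring an approximation of $\sqrt f$ \cite{cui,westermann}, or by cutting the exponential series in the Mehler kernel \cite{klep}. Closer to our question is the theorem of Helson \cite{helson} that a trigonometric series with nonnegative partial sums has coefficients tending to zero. In that setting analyticity cannot follow, since any smooth function acquires nonnegative partial sums when a large constant is added. We know of no earlier result that deduces regularity of a function from the sign of its Hermite or q-Hermite partial sums.

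We prove such results in every dimension, assuming only that the likelihood is bounded and measurable. Let $N_+(q)$ be the degree from which on all q-Hermite truncations are nonnegative. Its growth as $q\to1$ detects whether $f$ is smooth, analytic or entire. For instance, let $f$ be a likelihood on $\R$ with $\inf f>0$, let $|\im z|<b$ be its largest strip of holomorphy, and let $f$ be bounded in every narrower strip. Then
\begin{align}\label{main}
\limsup_{q\to1}\,(1-q)^{3/2}N_+(q)=\frac{\pi^2}{2b}.
\end{align}
For almost all data, $N_+(q)=O((1-q)^{-1})$ holds exactly when the forward map is affine.

At $q=1$ a single nonnegative truncation creates a gap in the Fourier transform of the posterior, and we determine both ends of this gap. It follows that nonlinear models lose positivity on infinitely many ranges of degrees $[N,5.8N]$. For a linear model and almost all data, infinitely many truncations are nonnegative if and only if the model has rank one and the noise level exceeds $3.1648\ldots$ times the prior standard deviation of the signal.

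Our main device is to test a positive measure with known moments against nonnegative polynomials, an idea of Chebyshev, Markov and Stieltjes \cite[\S3.41]{szego}. Formula \eqref{main} is in the spirit of Bernstein's inverse theorem. The gap resembles those found by Ostrowski in overconvergent power series \cite[\S7.4]{titchmarsh}.

Section 2 collects estimates for q-Hermite and Hermite polynomials. Section 3 sets up the inverse problem and the notion of an admissible degree. Section 4 treats the q-Gaussian prior and Section 5 the Gaussian prior. Section 6 contains the two examples.

\section{Preliminaries}
Let $0<q\le1$ and $[n]_q=1+q+\dots+q^{n-1}$. The orthonormal q-Hermite polynomials are given by $p_{-1}=0$, $p_0=1$ and
\begin{align}\label{rec}
xp_n(x)=\sqrt{[n+1]_q}\,p_{n+1}(x)+\sqrt{[n]_q}\,p_{n-1}(x).
\end{align}
Their orthogonality measure $\mu_q$ is the q-Gaussian law with mean zero and variance one, and $\mu_1$ is the standard Gaussian. For $q<1$ we write
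\begin{align*}
q=e^{-\lambda},\qquad R=\frac{2}{\sqrt{1-q}},\qquad x=Ru=R\cos\theta,\qquad \psi(u)=\arcsin^2u.
\end{align*}
Note that $\lambda R^2\ge4$, and that $\lambda\sim1-q$ and $\lambda R^2\to4$ as $q\to1$. The measure $\mu_q$ is supported on $[-R,R]$, where \cite{bozejko}
\begin{align}\label{weight}
\mu_q(dx)=\frac2\pi\sqrt{1-u^2}\,e^{-U(u)}du,\qquad
e^{-U(u)}=\prod_{n\ge1}(1-q^n)|1-q^ne^{2i\theta}|^2 .
\end{align}
The limit in part (a) below is familiar from the SYK model \cite{garcia}.

\begin{Lemma}\label{qfacts}
As $\lambda\to0$, the following hold uniformly in $u\in[-1,1]$ and $n,k\ge0$.
\begin{itemize}
\item[(a)] $\lambda U(u)=2\psi(u)+o(1)$. On $[-\frac12,\frac12]$ each derivative of $U$ is bounded by a power of $1/\lambda$.
\item[(b)] $|p_n(Ru)|\le(n+1)^2e^{(\psi(u)+o(1))/\lambda}$.
\item[(c)] $\int u^{2k}p_n^2\,d\mu_q\ge(1-q^n)^k/((k+1)(2k+1))$.
\end{itemize}
\end{Lemma}
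\begin{proof}
Expanding the logarithms in \eqref{weight} gives
\begin{align*}
U=\sum_{j\ge1}\frac{1+2\cos2j\theta}{j(e^{\lambda j}-1)}.
\end{align*}
By dominated convergence, $\lambda U$ tends uniformly to $\sum_j(1+2\cos2j\theta)/j^2=2(\theta-\pi/2)^2$. Termwise differentiation completes (a).

Split $[-1,1]$ into finitely many intervals $J$ on which $\psi$ varies by at most $\eps$. If $Q$ has degree $n$, its expansion in the Chebyshev polynomials of the second kind for $J$ gives
\begin{align*}
\sup_JQ^2\le C_J(n+1)^3\int_JQ^2\sqrt{1-u^2}\,du .
\end{align*}
For $Q(u)=p_n(Ru)$ the integral is at most $e^{(2\max_J\psi+o(1))/\lambda}$ by (a). As $\eps$ is arbitrary, (b) follows.

By \eqref{rec}, $\int x^{2k}p_n^2\,d\mu_q$ is a sum of nonnegative weights over nearest-neighbour paths of length $2k$ from $n$ to $n$. At least $4^k/((k+1)(2k+1))$ of these paths never go below $n$, and each of them has weight at least $[n]_q^k$. Dividing by $R^{2k}$ gives (c).
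\end{proof}

In dimension $m$ we keep the symbol $\mu_q$ for the product measure. Its support is $\mathcal I_q=[-R,R]^m$, or $\R^m$ if $q=1$. Put $p_\alpha(x)=\prod_jp_{\alpha_j}(x_j)$ and $|\alpha|=\sum_j\alpha_j$. Degree always means total degree. For $q<1$, $\|\cdot\|_\infty$ is the supremum norm on $\mathcal I_q$, and $E_N(g)$ is the distance in this norm from $g$ to the polynomials of degree at most $N$.

Define $G$ on $\C$ by $G(\cos(\theta+it))=|t|$ for real $\theta,t$. It is continuous, vanishes on $[-1,1]$ and grows like $\log|u|$. Moreover
\begin{align}\label{green}
G(u)\ge\arsinh|\im u|,\qquad G(u)=(1+O(|u|^2))\,|\im u|\quad(u\to0).
\end{align}
The next lemma is classical. After the substitution $x_j=R\cos\theta_j$, its parts are Bernstein's growth bound for functions of exponential type, Jackson's theorem, and Cauchy's estimate for Fourier coefficients.

\begin{Lemma}\label{approx}
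Let $q<1$ and $N\ge1$.
\begin{itemize}
\item[(a)] If $\deg P\le N$, then $|P(z)|\le\|P\|_\infty\exp(N\max_jG(z_j/R))$ on $\C^m$.
\item[(b)] $E_N(g)\le C_{r,m}N^{-r}\|g(R\,\cdot)\|_{C^r([-1,1]^m)}$ for every integer $r\ge1$.
\item[(c)] If $g$ is holomorphic and $|g|\le M$ on $\{\max_jG(z_j/R)\le s\}$, where $s>0$, then $E_N(g)\le M(2N+2)^m(1-e^{-s})^{-m}e^{-sN}$.
\end{itemize}
\end{Lemma}

For $q=1$ we use the following known facts. Part (a) is in \cite{indritz}, (b) and (c) are in \cite[\S8.22]{szego}, (d) is the semicircle law for the zeros in the form of \cite{kuijlaars}, and (e) is in \cite{mhaskar}.

\begin{Lemma}\label{hermite}
Let $q=1$, $m=1$ and $h_n(x)=p_n(x)e^{-x^2/4}$.
\begin{itemize}
\item[(a)] $|h_n|\le1$ on $\R$.
\item[(b)] $h_n(v)=(2/\pi n)^{1/4}(\cos(\sqrt n\,v-n\pi/2)+o(1))$ for fixed real $v$.
\item[(c)] $n^{1/12}h_n(2\sqrt{n+1}+sn^{-1/6})\to(2\pi)^{1/4}\Ai(s)$, locally uniformly in $s\in\C$.
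\item[(d)] Let $s\in\{\frac12,1\}$ and $\eta>0$. As the even integer $N$ tends to infinity, uniformly on $|\im\zeta|=\eta$,
\begin{align*}
\frac1N\log|p_{sN}(\sqrt N\zeta)|\to\Lambda_s(\zeta):=\int_0^sG\Big(\frac{\zeta}{2\sqrt\tau}\Big)d\tau .
\end{align*}
\item[(e)] For $\kappa>1$ there is $c>0$ such that, for large $n$, $\deg Q\le n$ and $p\in\{1,\infty\}$,
\begin{align*}
\|Qe^{-x^2/2}\|_{L^p(|x|\ge\kappa\sqrt{2n})}\le e^{-cn}\|Qe^{-x^2/2}\|_{L^p(\R)} .
\end{align*}
\end{itemize}
\end{Lemma}

\section{Bayesian inversion and admissible degrees}
Let $\varphi:\R^m\to\R^d$ be a measurable forward map, observed with Gaussian noise of covariance $\delta^2I$. Up to a factor that cancels in \eqref{bayes}, the likelihood of the datum $y$ is
\begin{align}\label{lik}
f_y(x)=\exp\Big(-\frac{|\varphi(x)-y|^2}{2\delta^2}\Big).
\end{align}
Other noise covariances, prior means and prior variances reduce to this case by affine changes of variables. Most of our results do not use the form \eqref{lik}. From now on $f$ is any measurable function on $\R^m$ with $0\le f\le1$.

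The spectral likelihood approximation of degree $N$ is
\begin{align*}
S_Nf=\sum_{|\alpha|\le N}a_\alpha p_\alpha,\qquad a_\alpha=\int fp_\alpha\,d\mu_q .
\end{align*}
We call $N$ \emph{admissible} if $S_Nf\ge0$ on $\mathcal I_q$. This is the condition under which $S_Nf$, inserted in \eqref{bayes}, gives a probability measure. Let $N_+(q)$ be the least $N$ such that all degrees $n\ge N$ are admissible, with $N_+(q)=\infty$ if there is none.

Since $S_N$ is an orthogonal projection, every polynomial $V\ge0$ on $\mathcal I_q$ of degree at most $N$ satisfies
\begin{align}\label{test}
\int V\,S_Nf\,d\mu_q=\int Vf\,d\mu_q\le\int V\,d\mu_q .
\end{align}
Lemma \ref{qfacts}(b) and $\psi\le\pi^2/4$ give, uniformly in $N$ and $g$,
\begin{align}\label{leb}
\|S_Ng\|_\infty\le(N+1)^{3m}e^{(m\pi^2/4+o(1))/\lambda}\|g\|_\infty .
\end{align}

Let $\mathcal D_b=\{z\in\C^m:\max_j|\im z_j|<b\}$. Let $\mathcal E$ be the class of entire functions bounded by $Ce^{C|z|^2}$ for some $C$. Statements on the regularity of $f$ or $\varphi$ are understood after modification on a null set. The next lemma carries such statements from the likelihood to the forward map.

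\begin{Lemma}\label{affine}
Fix $\delta>0$. If $\varphi$ is not affine, then $f_y\notin\mathcal E$ for almost every $y\in\R^d$.
\end{Lemma}
\begin{proof}
Suppose that $\{y:f_y\in\mathcal E\}$ is not a null set. Then it contains affinely independent points $y_0,\dots,y_d$. It also contains a point $y_*=y_0+\sum_jt_j(y_j-y_0)$ with $1,t_1,\dots,t_d$ linearly independent over $\mathbb Q$. Let $F_j$ and $F_*$ be the corresponding entire functions, and choose $x_0\in\R^m$ at which all are positive. By \eqref{lik}, near $x_0$,
\begin{align*}
\log(F_*/F_0)=\sum_{j=1}^dt_j\log(F_j/F_0)+\text{const}.
\end{align*}
Differentiate along a complex line through $x_0$. We get an identity between meromorphic functions on the whole line. At any point their residues are integers with $k_*=\sum_jt_jk_j$, so all $k_j$ vanish. Thus $F_j$ and $F_0$ have the same zeros on the line, with multiplicity. By Hadamard's factorization theorem, $\log(F_j/F_0)$ is a polynomial of degree at most two there.

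As the line is arbitrary, the Taylor series of $\log(F_j/F_0)$ at $x_0$ is a polynomial $Q_j$, and $F_j=e^{Q_j}F_0$ on $\C^m$. Hence each $(y_j-y_0)\cdot\varphi$ is a polynomial, and so is $\varphi$. Now $F_0$ is the exponential of a polynomial of degree $2\deg\varphi$. Since $F_0\in\mathcal E$, we get $\deg\varphi\le1$.
\end{proof}

\section{Positivity analysis for the q-Gaussian prior}
In this section $m$ is fixed, and $o(1)$ refers to $\lambda\to0$.

\subsection{Decay forced by positivity}
\begin{Lemma}\label{coef}
For every $\eps>0$ there is $K$ such that the following holds for small $\lambda$. If $N\ge K/\lambda$ and both $N-1$ and $N$ are admissible, then
\begin{align*}
|a_\alpha|\le(N+1)^{2m}e^{-(\pi^2/4-\eps)/\lambda}\qquad\text{for }|\alpha|=N .
\end{align*}
\end{Lemma}
\begin{proof}
Put $h=S_Nf-S_{N-1}f$. By admissibility, $|h|\le S_Nf+S_{N-1}f$. We may assume $\alpha_1\ge N/m$. A multi-index of length $N$ is determined by its last $m-1$ entries, so for every $k$
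\begin{align}\label{diag}
a_\alpha\int u_1^{2k}p_{\alpha_1}(x_1)^2\,d\mu_q=\int h\,u_1^{2k}p_\alpha\,d\mu_q .
\end{align}
Choose a polynomial $\Pi$ and an integer $L$ such that, on $[-1,1]$,
\begin{align*}
e^{\psi}\le\Pi\le e^{\psi+\eps},\qquad u^{2L}e^{-\psi(u)}\le e^{-\pi^2/4+\eps}.
\end{align*}
The second choice is possible because $\psi(\pm1)=\pi^2/4$. Let $\ell=\lceil1/\lambda\rceil$, $k=L\ell$ and $V=u_1^{2k}\prod_j\Pi(u_j)^\ell$. For large $K$ we have $\deg V\le N-1$. Lemma \ref{qfacts}(a),(b) gives
\begin{align*}
u_1^{2k}|p_\alpha|\le(N+1)^{2m}e^{o(1)/\lambda}V,\qquad
\int V\,d\mu_q\le e^{(-\pi^2/4+(m+1)\eps+o(1))/\lambda}.
\end{align*}
By \eqref{test}, $\int|h|V\,d\mu_q\le2\int V\,d\mu_q$, and this bounds the right side of \eqref{diag}.

Increase $K$ until $(1-e^{-K/m})^L\ge e^{-\eps}$. By Lemma \ref{qfacts}(c), the integral on the left of \eqref{diag} is then at least $e^{-(\eps+o(1))/\lambda}$. This proves the claim with $(m+3)\eps$ in place of $\eps$, which suffices.
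\end{proof}

The basis $p_\alpha$ changes with $q$. To combine the information from different $q$, we pass to a transform that does not depend on $q$:
\begin{align*}
F_\beta(\omega)=\int_{\R^m}f(x)e^{-\beta|x|^2+i\omega\cdot x}dx .
\end{align*}

\begin{prop}\label{fourier}
For every $\eps\in(0,1)$ there are $\beta,K,\eta>0$ such that, for small $\lambda$,
\begin{align*}
|F_\beta(\omega)|\le e^{-(\pi^2/4-\eps)/\lambda}\quad\text{whenever}\quad
(1+\eps)\frac{N_+(q)}{R}+\frac{K}{\sqrt\lambda}\le\|\omega\|_1\le e^{\eta/\lambda}.
\end{align*}
\end{prop}
\begin{proof}
By \eqref{green} there is $\rho\in(0,\frac12)$ such that $G(u)\le(1+\eps/2)|\im u|$ when $|\re u|,|\im u|\le\rho$. Set
\begin{align*}
\eta=\frac{\eps}{24m},\qquad D=\frac{4(3m+5)}{\eps},\qquad\beta=\frac{3m+D+5}{\rho^2}.
\end{align*}
Take $K\ge D\sqrt{\beta m}$ so large that Lemma \ref{coef} holds with $\eps/2$. For $\omega$ in the stated range put
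\begin{align*}
N=\Big\lfloor\frac{R\|\omega\|_1}{1+\eps}\Big\rfloor,\qquad M=\lceil e^{2\eta/\lambda}\rceil,\qquad P=S_Nf .
\end{align*}
Then $N_+(q)\le N<M$ and $N+1\ge K/\lambda$. By \eqref{leb} and Lemma \ref{coef},
\begin{align}\label{two}
\|P\|_\infty\le e^{3m/\lambda},\qquad
\|S_Mf-P\|_{L^2(\mu_q)}\le(M+1)^{3m}e^{-(\pi^2/4-\eps/2)/\lambda}.
\end{align}

We first estimate
\begin{align*}
I=\int_{[-\rho R,\rho R]^m}P(x)e^{-\beta|x|^2+i\omega\cdot x}dx .
\end{align*}
Let $Y=D/(\lambda\|\omega\|_1)$. The choice of $K$ gives $\beta mY^2\le1/\lambda$ and $Y\le\rho R$. In the $j$th variable, replace the segment by the other three sides of a rectangle of height $Y$, above the axis if $\omega_j\ge0$ and below it otherwise. On the product of these contours Lemma \ref{approx}(a) gives
\begin{align*}
|P(z)|\le e^{3m/\lambda+(1+\eps/2)NY/R}\le e^{(3m+D-\eps D/4)/\lambda}=e^{(D-5)/\lambda}.
\end{align*}
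If all coordinates lie on horizontal sides, then $|e^{-\beta z\cdot z+i\omega\cdot z}|\le e^{(1-D)/\lambda}$. Otherwise this factor is at most $e^{1/\lambda-\beta\rho^2R^2}$, which is smaller still. The contours have length $O(\lambda^{-1/2})$, so $|I|\le e^{-3/\lambda}$.

Next we compare $I$ with $F_\beta(\omega)$. Let $0\le\chi\le1$ be smooth, supported in $(-\rho,\rho)^m$ and equal to one on $[-\rho/2,\rho/2]^m$. Define $g$ by $g\,d\mu_q=\chi(x/R)e^{-\beta|x|^2+i\omega\cdot x}dx$. Where $\chi(x/R)\ne1$ we have $\beta|x|^2\ge\beta\rho^2/\lambda$. Hence
\begin{align}\label{cut}
F_\beta(\omega)-I=\int(f-P)g\,d\mu_q+O(e^{-3/\lambda}).
\end{align}
By \eqref{weight},
\begin{align*}
g(Ru)=\chi(u)\prod_{j=1}^m\frac{\pi R}{2\sqrt{1-u_j^2}}\exp\big(U(u_j)-\beta R^2u_j^2+iR\omega_ju_j\big).
\end{align*}
Since $2\psi(u)\le\pi^2u^2/2\le\beta\lambda R^2u^2$, Lemma \ref{qfacts}(a) gives $\|g(R\,\cdot)\|_{C^r}\le e^{(r\eta+o(1))/\lambda}$ for each fixed $r\ge0$. Lemma \ref{approx}(b) with $r>4/\eta$ then gives $E_M(g)\le e^{-3/\lambda}$.

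The function $f-S_Mf$ has $L^2(\mu_q)$ norm at most one and is orthogonal to the polynomials of degree at most $M$. Therefore
\begin{align*}
\Big|\int(f-P)g\,d\mu_q\Big|\le E_M(g)+\|S_Mf-P\|_{L^2(\mu_q)}\|g\|_\infty
\le e^{-(\pi^2/4-3\eps/4-o(1))/\lambda},
\end{align*}
where we used \eqref{two} and $6m\eta=\eps/4$. Together with \eqref{cut} and $\pi^2/4<3$, this completes the proof.
\end{proof}

\subsection{The degree needed for positivity}
\begin{thm}\label{inverse}
Let $f$ be measurable with $0\le f\le1$, and let $q\to1$.
\begin{itemize}
\item[(i)] If $N_+(q)\le e^{o(1)/(1-q)}$, then $f\in C^\infty(\R^m)$.
\item[(ii)] If $\limsup(1-q)^{3/2}N_+(q)\le A$, where $0<A<\infty$, then $f$ is holomorphic in $\mathcal D_{\pi^2/(2A)}$.
\item[(iii)] If $N_+(q)=O((1-q)^{-1})$, then $f\in\mathcal E$.
\end{itemize}
\end{thm}
\begin{proof}
Fix $\eps\in(0,1)$. Given a large $\omega$, we choose $\lambda$ so that Proposition \ref{fourier} applies. We then use Fourier inversion for $fe^{-\beta|x|^2}$.

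For (i), fix $0<\eta'\le\eta$ and define $\lambda$ by $\|\omega\|_1=e^{\eta'/\lambda}$. Then $|F_\beta(\omega)|\le\|\omega\|_1^{-1/\eta'}$ for large $\omega$. As $\eta'$ is arbitrary, $f$ is smooth.

For (ii), we have $N_+(q)/R\le(A/2+o(1))/\lambda$. Define $\lambda$ by $\|\omega\|_1=(1+2\eps)A/(2\lambda)$. For large $\omega$ we obtain
\begin{align*}
|F_\beta(\omega)|\le e^{-b_\eps\|\omega\|_1},\qquad b_\eps=\frac{\pi^2-4\eps}{2A(1+2\eps)}.
\end{align*}
So $f$ is holomorphic in $\mathcal D_{b_\eps}$. Now let $\eps\to0$.

For (iii), define $\lambda$ by $\|\omega\|_1=K'/\sqrt\lambda$ with a large constant $K'$. Then $|F_\beta(\omega)|\le Ce^{-c|\omega|^2}$, and $f\in\mathcal E$.
\end{proof}

Each statement has a converse under conditions at infinity.

\begin{thm}\label{direct}
Suppose that $ce^{-C|x|^2}\le f(x)\le1$ for some $c,C>0$, and let $q\to1$.
\begin{itemize}
\item[(i)] If $f$ is smooth and each derivative is bounded, then $N_+(q)\le e^{o(1)/(1-q)}$.
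\item[(ii)] If $\inf f>0$ and $f$ is bounded and holomorphic in $\mathcal D_{b'}$ for every $b'<b$, then $\limsup(1-q)^{3/2}N_+(q)\le m\pi^2/(2b)$.
\item[(iii)] If $f\in\mathcal E$, then $N_+(q)=O((1-q)^{-1})$.
\end{itemize}
\end{thm}
\begin{proof}
The degree $N$ is admissible if $\|f-S_Nf\|_\infty\le\min_{\mathcal I_q}f$, and this minimum is at least $e^{-C'/\lambda}$. By \eqref{leb},
\begin{align}\label{unif}
\|f-S_Nf\|_\infty\le(N+1)^{3m}e^{(m\pi^2/4+o(1))/\lambda}E_N(f).
\end{align}
For (i), insert $E_N(f)\le C_r(R/N)^r$ with $r$ arbitrarily large. For (iii), use Lemma \ref{approx}(c) with $s=1$ and $M=e^{O(1/\lambda)}$.

For (ii), use Lemma \ref{approx}(c) with $R\sinh s=b'$, so that $s\sim b'\sqrt\lambda/2$ and $M=O(1)$. Since $(N+1)^{4m}\le C_\eps s^{-4m}e^{\eps sN}$, the right side of \eqref{unif} is at most
\begin{align*}
\exp\Big(\frac{m\pi^2/4+o(1)}{\lambda}-(1-\eps)sN\Big).
\end{align*}
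This tends to zero uniformly for $N\ge m\pi^2\lambda^{-3/2}/(2b'(1-2\eps))$. Let $\eps\to0$ and $b'\to b$.
\end{proof}

Combining parts (ii) of the two theorems gives the exact constant in one dimension.

\begin{corollary}\label{formula}
Let $m=1$ and $\inf f>0$. Suppose that $\mathcal D_b$, $0<b<\infty$, is the largest strip in which $f$ is holomorphic, and that $f$ is bounded in every narrower strip. Then \eqref{main} holds.
\end{corollary}

Parts (iii) and Lemma \ref{affine} single out the linear problems.

\begin{corollary}\label{qlinear}
Let $f=f_y$. If $\varphi$ is affine, then $N_+(q)=O((1-q)^{-1})$ for every $y$. If it is not, then $\limsup_{q\to1}(1-q)N_+(q)=\infty$ for almost every $y$.
\end{corollary}

\begin{remark}
Functions of $x_1$ alone show that the constant in Theorem \ref{inverse}(ii) is sharp in every dimension. We do not claim that the factor $m$ in Theorem \ref{direct}(ii) is sharp for $m>1$.
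\end{remark}

\section{Positivity analysis for the Gaussian prior}
Now let $q=1$ and write $\widehat g(\omega)=\int ge^{i\omega\cdot x}d\mu_1$. Then $\widehat f/\widehat f(0)$ is the characteristic function of the posterior. A nonnegative polynomial has even degree, so an odd $N$ can be admissible only if $S_Nf=S_{N-1}f$. The question is what happens at even degrees.

\subsection{A spectral gap}
\begin{thm}\label{gap}
For every $\eps>0$ there are $c>0$ and $N_0$, independent of $m$ and $f$, such that if $N\ge N_0$ is admissible, then
\begin{align*}
|\widehat f(\omega)|\le e^{-cN}\qquad\text{for}\quad(2-\sqrt2+\eps)\sqrt N\le|\omega|\le(\sqrt2-\eps)\sqrt N .
\end{align*}
\end{thm}
\begin{proof}
The projection $S_N$ commutes with rotations and with integration over $x_2,\dots,x_m$. So we may assume $m=1$ and $\omega=\nu\sqrt N\ge0$. By the observation above we may also assume $N=2k$. Put $P=S_Nf$. It suffices to prove, for some $c>0$ and large $N$,
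\begin{align}
|\widehat P(\omega)|&\le e^{-cN}&&\text{for }\nu\ge2-\sqrt2+\eps,\label{low}\\
|\widehat f(\omega)-\widehat P(\omega)|&\le e^{-cN}&&\text{for }\nu\le\sqrt2-\eps.\label{high}
\end{align}
In both parts we fix a small $\eta>0$, depending on $\eps$, and work on the lines $|\im z|=\eta\sqrt N$.

The polynomial $Pp_k^2$ is nonnegative on $\R$. Hence $P(z)p_k(z)^2=h(z)\overline{h(\bar z)}$ for a complex polynomial $h$ of degree at most $N$, and $\int|h|^2d\mu_1\le1$ by \eqref{test}. On our lines the Christoffel-Darboux formula gives
\begin{align*}
\sum_{n<N}|p_n(z)|^2\le\eta^{-1}|p_N(z)p_{N-1}(z)|,\quad\text{and hence}\quad\sum_{n<N}|p_n(z)|^2\le\eta^{-2}|p_N(z)|^2 .
\end{align*}
Expanding $h$ in the $p_n$ and using the Cauchy-Schwarz inequality, we find
\begin{align*}
|P(z)|\le(1+\eta^{-2})\,|p_N(z)/p_k(z)|^2 .
\end{align*}
Move the integral defining $\widehat P$ to the line $z=\sqrt N(\xi+i\eta)$. With $\Gamma=2(\Lambda_1-\Lambda_{1/2})$, Lemma \ref{hermite}(d) gives
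\begin{align}\label{shift}
\frac1N\log|\widehat P(\omega)|\le-\nu\eta+\frac{\eta^2}2+\max_{\xi\in\R}\Big(\Gamma(\xi+i\eta)-\frac{\xi^2}2\Big)+o(1).
\end{align}
For real $\xi\ne0$ we have $\Gamma(\xi)\le G(\xi/\sqrt2)<\xi^2/2$, because $G(t)\le\log2t<t^2$ for $t\ge1$. Also $\Gamma$ is continuous, nonnegative and of logarithmic growth. So the maximizers in \eqref{shift} tend to $0$ with $\eta$. By \eqref{green}, as $\eta\to0$ the maximum equals
\begin{align*}
\eta\int_{1/2}^1\frac{d\tau}{\sqrt\tau}+o(\eta)=(2-\sqrt2)\eta+o(\eta).
\end{align*}
A small $\eta$ now gives \eqref{low}.

Let $Q$ be the polynomial of degree less than $N$ that matches $e^{i\omega x}$ and its derivative at the zeros of $p_k$. Hermite's remainder formula, on the boundary of the strip $|\im z|<\eta\sqrt N$, reads
\begin{align*}
e^{i\omega x}-Q(x)=\frac{p_k(x)^2}{2\pi i}\oint\frac{e^{i\omega z}\,dz}{p_k(z)^2(z-x)},\qquad x\in\R .
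\end{align*}
The function $2\Lambda_{1/2}(\xi\pm i\eta)$ grows like $\log|\xi|$, and by \eqref{green} it is at least
\begin{align*}
2\int_0^{1/2}\arsinh\frac{\eta}{2\sqrt\tau}\,d\tau=\sqrt2\,\eta+o(\eta).
\end{align*}
On the contour $|e^{i\omega z}|\le e^{N\nu\eta}$ and $|z-x|\ge\eta\sqrt N$. For $\nu\le\sqrt2-\eps$ and small $\eta$, Lemma \ref{hermite}(d) therefore gives $|e^{i\omega x}-Q(x)|\le e^{-\eps\eta N/2}p_k(x)^2$ on $\R$. Since $f-P$ is orthogonal to $Q$ and $P\ge0$,
\begin{align*}
|\widehat f(\omega)-\widehat P(\omega)|\le e^{-\eps\eta N/2}\int(f+P)p_k^2\,d\mu_1\le2e^{-\eps\eta N/2}.
\end{align*}
This proves \eqref{high}.
\end{proof}

Neither end of the gap can be moved outwards, even if we ask only that $\widehat f$ tend to zero there.

\begin{prop}\label{sharp}
Let $m=1$. Arbitrarily close to each of $2-\sqrt2$ and $\sqrt2$ there is a number $\nu$ with the following property. For some $c>0$ and infinitely many $N$, there is a function $0\le f\le1$ with $S_Nf\ge\frac12$ and $|\widehat f(\nu\sqrt N)|\ge c$.
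\end{prop}
\begin{proof}
Fix $\kappa>1$, and let $\|\cdot\|$ be the norm of $L^1(\mu_1)$.

For the upper end let $\omega=\kappa\sqrt{2N}$. If $\deg Q\le N$, then $t\mapsto\int Q\cos(tx)\,d\mu_1$ is $e^{-t^2/2}$ times a polynomial of degree at most $N$, and it is bounded by $\|Q\|$. By Lemma \ref{hermite}(e), its modulus at $\omega$ is at most $e^{-cN}\|Q\|$. The Hahn-Banach theorem gives $g$ with $|g|\le e^{-cN}$ and $S_Ng=S_N\cos(\omega x)$. For $f=\frac12+\frac14(\cos(\omega x)-g)$ we have $S_Nf=\frac12$ and $\widehat f(\omega)\to\frac18$.

For the lower end fix an integer $J$, and let $N=Jl$, where $l$ is a large multiple of $4$. With $T_l(\cos\theta)=\cos l\theta$, put
\begin{align*}
P(x)=\prod_{j=1}^J\big(1+T_l(x/A_j)\big)\ge0,\qquad A_j=\kappa\sqrt{2(N+jl)} .
\end{align*}
Multiply a polynomial $Q$ of degree at most $N$ by these factors in order. By Lemma \ref{hermite}(e), the $j$th product has at least half of its norm on $[-A_j,A_j]$, where the $j$th factor is at most $2$. Thus $\|PQ\|\le4^J\|Q\|$. The Hahn-Banach theorem gives $g$ with $|g|\le1$ and $S_Ng=4^{-J}P$. Let $f=(1+g)/2$, so that $S_Nf\ge\frac12$.

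Put $\omega_j=l/A_j$ and $\omega=\sum_j\omega_j=\nu\sqrt N$, where
\begin{align*}
\nu=\frac1{\kappa J}\sum_{j=1}^J\Big(2+\frac{2j}J\Big)^{-1/2}.
\end{align*}
This number is less than one, and it tends to $2-\sqrt2$ as $J\to\infty$ and $\kappa\to1$. For fixed $J$ and $\kappa$, the difference $P(x)-\prod_j(1+\cos\omega_jx)$ tends to zero locally uniformly as $l\to\infty$. The tails are controlled by $\|x^2P\|\le4^J$. Hence $\widehat P(\omega)\to2^{-J}$, and \eqref{high} gives $\widehat f(\omega)\to8^{-J}/2$.
\end{proof}

\begin{corollary}\label{entire}
If there are admissible degrees $N_1<N_2<\cdots$ with $\limsup N_{j+1}/N_j<3+2\sqrt2$, then $f\in\mathcal E$.

In particular, let $\varphi$ be measurable and not affine, and let $\delta>0$. For almost every $y$ there are infinitely many $N$ such that no degree in $[N,5.8N]$ is admissible for $f_y$.
\end{corollary}
\begin{proof}
We have $(\sqrt2/(2-\sqrt2))^2=3+2\sqrt2$. So for small $\eps$ the annuli of Theorem \ref{gap} cover a neighbourhood of infinity, and $|\widehat f(\omega)|\le Ce^{-c|\omega|^2/2}$. Fourier inversion gives $f\in\mathcal E$. The second statement follows from Lemma \ref{affine}, since $3+2\sqrt2>5.8$.
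\end{proof}

\subsection{Linear forward maps}
It remains to treat $\varphi(x)=Ax$ with a matrix $A\ne0$; a constant term can be absorbed in $y$. Let $t_*=1.19967\ldots$ be the positive root of $t=\coth t$, and put
\begin{align*}
\delta_*=\sqrt{e^{2t_*}-1}=\sqrt{2/(t_*-1)}=3.1648\ldots
\end{align*}

\begin{thm}\label{linear}
Let $\varphi(x)=Ax$ and $A^Ty\ne0$. Infinitely many degrees are admissible for $f_y$ if and only if $A$ has rank one and $\delta>\delta_*\|A\|_2$.
\end{thm}
\begin{proof}
Let $\sigma_1,\dots,\sigma_k$ be the nonzero singular values of $A$, and let $r_j=(1+\delta^2/\sigma_j^2)^{-1/2}$. After a rotation and multiplication by a positive constant, $f_y$ becomes $\prod_{j\le k}M_{r_j}(x_j,v_j)$ for some $v\in\R^k\setminus\{0\}$. Here
\begin{align*}
M_r(x,v)=\frac{1}{\sqrt{1-r^2}}\exp\frac{2rvx-r^2(x^2+v^2)}{2(1-r^2)}=\sum_{n\ge0}r^np_n(v)p_n(x)
\end{align*}
is the Mehler kernel.

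Suppose $k\ge2$, and let $e=(r_jx_j)_{j\le k}$ be a unit vector. By the addition formula for Hermite polynomials, the homogeneous part of degree $N$ of the truncation equals $p_N(e\cdot v)/\sqrt{N!}$ at $x$. The values $e\cdot v$ fill $[-|v|,|v|]$, and $p_N$ changes sign on this interval for all large $N$. So the truncation is negative far out along some ray.

Now let $k=1$. Write $M=M_r(\cdot,v)$, $P=S_NM$ and $r=e^{-t}$. The condition $\delta>\delta_*\|A\|_2$ means $t>\coth t$. Put $x_N=2\sqrt{N+1}$ and
\begin{align*}
W(x)&=\frac{e^{x^2/4}}{M(x)}=C\exp\Big(\frac{x^2}4\coth t-\frac{rvx}{1-r^2}\Big),\\
B_N(x)&=rp_N(v)h_{N+1}(x)-p_{N+1}(v)h_N(x).
\end{align*}
Lemma \ref{hermite}(a) gives
\begin{align}\label{rel}
|P/M-1|\le Cr^NW .
\end{align}
The operator $(1-r^2)\frac{d}{dx}+r^2x-rv$ annihilates $M$ and sends $p_n$ to $\sqrt n\,p_{n-1}-rvp_n+r^2\sqrt{n+1}\,p_{n+1}$. When it is applied to $P$, all terms but two cancel by \eqref{rec}. We obtain
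\begin{align}\label{ode}
(P/M)'=\frac{\sqrt{N+1}\,r^{N+1}}{1-r^2}\,B_NW .
\end{align}

Assume $t>\coth t$. By \eqref{rel}, $P/M\to1$ uniformly on $[-x_N,x_N]$. For $x\ge x_N$, induction in \eqref{rec} gives $p_{N+1}(x)\ge p_N(x)>0$. Suppose that $N$ is large and even, and that $rp_N(v)>|p_{N+1}(v)|$. By \eqref{ode}, $P/M$ then increases on $[x_N,\infty)$ and decreases on $(-\infty,-x_N]$, so $N$ is admissible. By Lemma \ref{hermite}(b), this applies to every large multiple $N$ of $4$ for which $\sqrt N\,v$ lies within a small fixed distance of $2\pi\mathbb Z$. There are infinitely many such $N$.

Assume $t\le\coth t$, and suppose that infinitely many $N$ are admissible. By symmetry we may take $v<0$. Put $x=x_N+sN^{-1/6}$. Lemma \ref{hermite}(c) and the identity $\sqrt{N+1}\,h_{N+1}=xh_N/2-h_N'$ give, locally uniformly in $s$,
\begin{align*}
N^{1/12}h_N(x)\to(2\pi)^{1/4}\Ai(s),\qquad N^{5/12}(h_{N+1}-h_N)(x)\to-(2\pi)^{1/4}\Ai'(s).
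\end{align*}
Write $B_N$ as a linear combination of the two left sides. By Lemma \ref{hermite}(b), its coefficient vector has length at least $cN^{-2/3}$. Pass to a subsequence of admissible degrees along which the direction of this vector converges. Every nontrivial real combination of $\Ai$ and $\Ai'$ is negative on some interval $[s',s'']$. Hence $B_N\le-1/N$ on the corresponding interval $[x',x'']$ for large $N$.

On $[0,x']$ we have $|B_N|\le C$ and $W\le W(x')$. On the right half of $[x',x'']$ we have $W\ge e^{cN^{1/3}}W(x')$. Therefore
\begin{align*}
\int_0^{x''}B_NW\,dx\le\big(C\sqrt N-cN^{-7/6}e^{cN^{1/3}}\big)W(x')\le-W(x').
\end{align*}
Finally $r^NW(x')\ge e^{c\sqrt N}$, since $t\le\coth t$, $v<0$ and $x'^2/4=N+O(N^{1/3})$. As $(P/M)(0)\to1$ by \eqref{rel}, integration of \eqref{ode} gives $(P/M)(x'')\to-\infty$. This contradicts admissibility.
\end{proof}

\section{Examples}
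\subsection{Estimation of a mean}
Consider the test problem of \cite[\S6.1]{deng}, in which an unknown mean is estimated from $n$ Gaussian observations with standard deviation $\sigma$. Let the prior have a fixed variance $\Xi$ and a mean different from the sample mean. The model is linear of rank one, with $\delta/\|A\|_2=\sigma/\sqrt{n\Xi}$.

By Theorem \ref{linear}, the Gaussian prior has infinitely many admissible degrees exactly when
\begin{align*}
n\Xi<\frac{t_*-1}{2}\,\sigma^2 .
\end{align*}
Equivalently, the posterior variance must exceed $2/(1+t_*)=0.909\ldots$ times the prior variance. For the values $n=10$ and $\sigma=5$ of \cite{deng}, only finitely many truncations give a probability measure once $\Xi\ge1/4$. With a q-Gaussian prior of the same variance and $q$ near one, all degrees beyond $C/(1-q)$ do so, by Corollary \ref{qlinear}.

\subsection{Heat conduction}
A rod of unit length has conductivity $\kappa_0+e^{\tau x}$, where $\kappa_0,\tau>0$ are known and $x$ is unknown. One end is held at temperature zero and a unit heat flux enters at the other. The steady temperature of the heated end is
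\begin{align*}
\varphi(x)=\frac{1}{\kappa_0+e^{\tau x}} .
\end{align*}
The likelihood $f=f_y$ has an essential singularity at $z_0=(\log\kappa_0+\pi i)/\tau$, and Corollary \ref{formula} applies with $b=\pi/\tau$. Here the upper limit is a limit: for every $y$ and $\delta$,
\begin{align}\label{rod}
N_+(q)\sim\frac{\pi\tau}{2}\,(1-q)^{-3/2}\qquad(q\to1).
\end{align}

To see this, move the integral defining $F_\beta$ to the line $\im z=2b$. For $\omega>0$,
\begin{align*}
F_\beta(\omega)=e^{i\omega z_0}Z(\omega)+O(e^{-2b\omega}),\qquad
Z(\omega)=\oint f(z)e^{-\beta z^2+i\omega(z-z_0)}dz,
\end{align*}
where the contour is an arbitrarily small circle around $z_0$. So $Z$ is entire of exponential type zero. It is not identically zero, because the singularity is not removable.

For $0<\eps<1$ and all large $\Omega$ we have $\max_{[\Omega,(1+\eps)\Omega]}|Z|\ge e^{-\eps\Omega}$. Otherwise, apply the two-constants theorem to $Z(\Omega\zeta)$ in $\{|\zeta|<3\}\setminus[1,1+\eps]$. It gives $|Z|\le e^{-c\Omega}$ on the disc of radius $\Omega/2$ for arbitrarily large $\Omega$, and hence $Z\equiv0$.

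Now suppose that $N_+(q)\le A\lambda^{-3/2}$ along a sequence $q\to1$. Proposition \ref{fourier} applies on $[\Omega,(1+\eps)\Omega]$ with $\Omega=(1+2\eps)A/(2\lambda)$. For small $\eps$, comparison of the upper and lower bounds for $F_\beta$ gives
\begin{align*}
\big((1+\eps)b+\eps\big)(1+2\eps)\frac A2\ge\frac{\pi^2}4-\eps .
\end{align*}
Thus $A\ge\pi^2/(2b)$, and \eqref{rod} follows.

\section*{Conclusions}
Compact support gives the q-Gaussian prior a real advantage in spectral likelihood approximation. For regular likelihoods, all truncations of high degree define probability measures. With the Gaussian prior, positivity fails on long ranges of degrees for almost all data, unless the model is linear, of rank at most one and only weakly informative. The advantage has a price as $q\to1$, which is set by the regularity of the likelihood and is given by \eqref{main} in the analytic one-dimensional case. Our results concern the exact projection and the exact prior density; coefficients obtained by least squares are not covered. We have also left open the exact constant in \eqref{main} for a general likelihood in several dimensions, and the optimality of the ratio $3+2\sqrt2$ in Corollary \ref{entire}.

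\end{document}
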